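# Stabilization of Switched Linear Systems with Controllable Modes at a Data Rate Independent of the Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits per unit of time are needed, on average, to stabilize a continuous-time switched linear system whose switching signal is unknown to the controller. Berger and Jungers showed that a finite rate suffices for stabilizable systems with average dwell time $\tau_a>0$, but their rate grows in general like $1/\tau_a$. We show that if every mode is controllable, at least modulo the directions that already decay fast enough, then any rate above a constant $H_\lambda$ suffices for every $\tau_a$. This constant depends only on the required decay rate $\lambda$ and on worst-case Lyapunov exponents. With nonperiodic sampling, one coder–controller of rate at most $H_\lambda$ works for all $\tau_a$ and never measures the mode. We prove a converse for systems whose input can change sign by switching and which satisfy an excitation condition. For these, as $\tau_a\to0$, the minimal rate tends to $H_\lambda$ if the controllability condition holds, and grows at least like $1/\tau_a$ otherwise. For the scalar system with switching input sign, we find the exact minimal rate at every sampling period.

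## I. Introduction

This paper concerns control loops in which the plant switches between several modes and the feedback passes through a digital channel. For a single linear mode, the smallest data rate that allows a prescribed exponential decay is determined by the eigenvalues [11], [5]. For a Switched Linear System (SLS) whose mode is given to the controller free of charge, it is the Lyapunov exponent of a lifted system [2].

Much less is known when the controller learns about the mode only through the channel. Liberzon [10] designed a stabilizing scheme for sufficiently slow switching, later extended to output feedback [15] and to disturbances [16]. Berger and Jungers [1, Theorem 1] proved that a finite rate suffices for every Average Dwell Time (ADT) $\tau_a>0$ that is compatible with a given stabilizing feedback law. They also showed that no finite rate suffices, in general, under arbitrary switching. Their coder reports the mode many times per dwell time, so the rate they guarantee diverges as $\tau_a\to0$. They left the improvement of this rate as a question.

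We make two contributions. First, we show that the divergence is avoidable for almost all systems. Under a controllability condition, which holds whenever all pairs $(A_i,B_i)$ are controllable, the minimal rate for decay rate $\lambda$ is at most
$$H_\lambda=\frac1{\ln 2}\sum_l d_l\,(\chi_l+\lambda)^+$$
for every $\tau_a>0$. Here $\chi_l$ are the worst-case Lyapunov exponents of the uncontrolled system, and $d_l$ are their multiplicities.

Secondly, we prove matching lower bounds for sign-symmetric systems that satisfy an excitation condition. In this class, the controllability condition is necessary and sufficient for the minimal rate to stay bounded as $\tau_a\to0$, and the limit is then exactly $H_\lambda$. It follows that the order $1/\tau_a$ cannot be improved under the hypotheses of [1] alone.

Section II sets up the problem and Section III states the results. The coder–controller is constructed in Section IV, and the main lower bound is proved in Section V. Section VI revisits the numerical example of [1].

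*Notation.* Norms are Euclidean, balls are closed, and $r^+=\max\{r,0\}$. A class-$\mathcal K$ function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at $0$.

## II. Problem formulation

### A. Switched linear systems

We consider
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(0)\in K,\tag{1}$$
where $x(t)\in\mathbb R^d$, $u(t)\in\mathbb R^c$, and $K$ is a compact neighborhood of $0$. The switching signal $\sigma$ takes values in $\Sigma=\{1,\dots,N\}$. It is right-continuous and has a finite number $N_\sigma(t,s)$ of switches in each interval $[s,t)$. We put $a=\max_i\|A_i\|$ and $\bar B=\max_i\|B_i\|$.

**Assumption 1** (ADT [8]). The signal belongs to the set $\mathcal S(\tau_a,N_0)$ defined by $N_\sigma(t,s)\le N_0+(t-s)/\tau_a$ for all $t\ge s\ge0$. As in [1], the constant $N_0$ is unknown to the designer.

Let $\Phi_\sigma(t,s)$ be the transition matrix of $\dot x=A_\sigma x$. The *worst-case exponent* of $\xi\in\mathbb R^d$ is
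$$\chi(\xi)=\limsup_{t\to\infty}\frac1t\ln\sup_\sigma\|\Phi_\sigma(t,0)\xi\|,$$
where the supremum is over all switching signals. We have $|\chi(\xi)|\le a$ for $\xi\neq0$.

As for ordinary Lyapunov exponents, the sublevel sets of $\chi$ are subspaces. Hence $\chi$ takes finitely many values $\chi_1<\dots<\chi_p$ on nonzero vectors. Let
$$V_0=\{0\},\qquad V_l=\{\xi:\chi(\xi)\le\chi_l\},\qquad d_l=\dim V_l-\dim V_{l-1}.$$
Concatenating signals gives $\chi(e^{sA_i}\xi)\le\chi(\xi)$ for $s\ge0$, so each $V_l$ is invariant under all $A_i$. Using a basis of $V_l$, we also get
$$\limsup_{t\to\infty}\tfrac1t\ln S_l(t)\le\chi_l,\qquad S_l(t):=\sup_\sigma\big\|\Phi_\sigma(t,0)|_{V_l}\big\|.\tag{2}$$

Let $P_l$ be the orthogonal projection onto $V_{l-1}^\perp$, so that $\|\xi\|=\|P_1\xi\|\ge\dots\ge\|P_p\xi\|$. The space $\mathbb R^d$ is the orthogonal sum of the spaces $Z_l=V_l\cap V_{l-1}^\perp$, and the component of $\xi$ in $Z_l$ has norm at most $\|P_l\xi\|$. By invariance, $z=P_lx$ satisfies
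$$\dot z=P_lA_\sigma z+P_lB_\sigma u.\tag{3}$$
In particular, $\|P_l\Phi_\sigma(t,0)\xi\|\ge e^{-at}\|P_l\xi\|$.

Fix a decay rate $\lambda\ge0$ and set
$$\kappa_l=(\chi_l+\lambda)^+,\qquad \Lambda=\{l:\kappa_l>0\},\qquad H_\lambda=\frac1{\ln2}\sum_{l=1}^pd_l\kappa_l .$$
Let $\mathcal C_i$ be the controllable subspace of $(A_i,B_i)$.

**Assumption 2.** For every $i\in\Sigma$, $\ \mathcal C_i+\{\xi:\chi(\xi)\le-\lambda\}=\mathbb R^d$.

If all modes are controllable, which is the case for an open dense set of systems, this holds for every $\lambda$.

### B. Coder–controller

A coder–controller has sampling times $0=T_0<T_1<\dots\to\infty$ and finite alphabets $\mathcal E_k$, all fixed in advance. At time $T_k$ the coder sends
$$e_k=\gamma_k\big(x(T_0),\dots,x(T_k);\sigma(T_0),\dots,\sigma(T_k)\big)\in\mathcal E_k .$$
On $[T_k,T_{k+1})$ the controller applies an integrable input $\zeta_k(e_0,\dots,e_k)$. If $|\mathcal E_k|=1$, nothing is transmitted at $T_k$. The *data rate* is
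$$R=\limsup_{t\to\infty}\frac1t\sum_{T_k<t}\log_2|\mathcal E_k|.$$
The coder–controller is *periodic* if $T_k=k\tau_s$; this is the model of [1]. It is *mode-blind* if the maps $\gamma_k$ ignore the samples of $\sigma$.

We say that it *achieves decay rate $\lambda$ with ADT $\tau_a$* if, for every $\lambda'<\lambda$ and every $N_0$, there is a class-$\mathcal K$ function $g$ such that
$$\|x(t)\|\le g(\|x(0)\|)\,e^{-\lambda't}\qquad\forall\,t\ge0,\ x(0)\in K,\ \sigma\in\mathcal S(\tau_a,N_0).$$
Let $R^*(\tau_a,\lambda)\in[0,\infty]$ be the infimum of the rates of such coder–controllers. For $\lambda>0$, this property implies stabilization in the sense of [1]. Conversely, a coder–controller that stabilizes in that sense for every $N_0$ achieves decay rate $0$.

## III. Main results

### A. A data rate independent of the dwell time

**Theorem 1.** *Let $\lambda\ge0$ and let Assumption 2 hold.*

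1. *For all $0<\tau_s<\tau_a$, some periodic coder–controller with period $\tau_s$ achieves decay rate $\lambda$ with ADT $\tau_a$ and has*
$$R\le\frac{H_\lambda}{1-\tau_s/\tau_a}.$$
2. *If $N\tau_s<\tau_a$, a mode-blind periodic coder–controller with period $\tau_s$ does so with $R\le H_\lambda/(1-N\tau_s/\tau_a)$.*
3. *A single mode-blind coder–controller, with nonperiodic sampling and $R\le H_\lambda$, achieves decay rate $\lambda$ with every ADT $\tau_a>0$.*

The proof is the construction of Section IV.

**Corollary 2.** *Under Assumption 2, for every $\tau_a>0$,*
$$\frac1{\ln2}\max_i\sum_{\mu\in\operatorname{spec}A_i}(\operatorname{Re}\mu+\lambda)^+\ \le\ R^*(\tau_a,\lambda)\ \le\ H_\lambda ,$$
*where eigenvalues are counted with multiplicity. The two bounds coincide if $d=1$ or if all $A_i$ are equal.*

*Proof.* The upper bound is Theorem 1. The lower bound is the classical volume estimate [11], [5]. Take $\sigma\equiv i$ and pass to the quotient by the generalized eigenspaces with $\operatorname{Re}\mu\le-\lambda$. For each $\lambda'<\lambda$, the image of $e^{tA_i}K$ is covered by $\prod_{T_k<t}|\mathcal E_k|$ balls of radius $O(e^{-\lambda't})$. Comparing volumes gives the bound.

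If $d=1$, then $\chi_1=\max_iA_i$. If all $A_i$ are equal, the $\chi_l$ are the real parts of their eigenvalues, with the same multiplicities. ∎

### B. Optimality of the rate and necessity of controllability

The factor $1-\tau_s/\tau_a$ cannot be improved. For $a_0=0$, the system below is [1, Example 1].

**Proposition 3.** *Let $d=c=1$, $N=2$, $A_1=A_2=a_0$, $B_1=-1$, $B_2=1$, and $a_0+\lambda>0$. A periodic coder–controller with period $\tau_s$ can achieve decay rate $\lambda$ with ADT $\tau_a$ if and only if $\tau_s<\tau_a$. Its least possible rate is then*
$$\frac{a_0+\lambda}{(1-\tau_s/\tau_a)\ln2}.$$

*Proof.* Theorem 1 gives achievability. For the converse, let $z(t)=e^{-a_0t}x(t)$. We first show that one switch can make one whole symbol useless.

Consider a window $[T_k,T_{k'})$. Suppose that $\sigma$ is given on $[0,T_k]$ and that $z_0=z(T_k)\ne0$, say $z_0>0$. At most $M=\prod_{k<j<k'}|\mathcal E_j|$ inputs can occur on the window. We claim that some continuation with at most one switch gives $|z(T_{k'})|\ge\rho:=z_0/M$.

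Suppose not. The continuation without a switch ends at some $z_1<\rho\le z_0$. For $y\in(z_1,z_0)$, switch at a time when this trajectory equals $y$. The final value is then $2y-z_0-v$, where
$$v=B_{\sigma(T_k)}\int_{T_k}^{T_{k'}}e^{-a_0t}u(t)\,dt .$$
The number $v$ takes at most $M$ values, one of which is $z_1-z_0$. That value gives $|2y-z_0-v|<\rho$ for no $y$ in $[(\rho+z_1)/2,z_0)$, an interval longer than $(M-1)\rho$. Each other value does so only on an interval of length $\rho$. This contradiction proves the claim.

Let $\eta=\min\{1,\tau_s/\tau_a\}$. Mark the index $k$ if $\lfloor(k+1)\eta+\theta\rfloor>\lfloor k\eta+\theta\rfloor$. For $\theta$ uniform in $[0,1)$, each index is marked with probability $\eta$. So, given $n$, we can choose $\theta$ such that the marked indices carry at least a fraction $\eta$ of $\sum_{k<n}\ln|\mathcal E_k|$.

Take $x(0)\neq0$, cut $[0,T_n)$ into windows at the marked times, and apply the claim to each window. This gives
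$$\ln|z(T_n)|\ge\ln|x(0)|-(1-\eta)\sum_{k<n}\ln|\mathcal E_k|.$$
Any $j$ consecutive indices contain at most $j\eta+1$ marks. Hence the signal, continued as a constant, lies in $\mathcal S(\tau_a,3)$. Letting $n\to\infty$, the decay requirement forces $\eta<1$ and $(1-\eta)R\ln2\ge a_0+\lambda$. ∎

In higher dimension, we use the following generalization of this example.

**Assumption 3.** For each mode $i$ there is a mode $\bar\imath$ with $(A_{\bar\imath},B_{\bar\imath})=(A_i,-B_i)$. Moreover, at least one of two excitation conditions holds:

- **(E1)** For some mode $i_0$, $\operatorname{span}\{B_jv:A_j=A_{i_0}\}=\mathbb R^d$ for every $v\in\mathbb R^c\setminus\{0\}$.
- **(E2)** For every $\xi\ne0$, the set of all $\Phi_\sigma(1,0)\xi$ has nonempty interior.

Condition (E2) is strong accessibility of the uncontrolled system. By the rank criterion of [14], it holds if $d\ge2$ and the Lie algebra generated by the $A_i$ contains all traceless matrices. Two generic matrices have this property.

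**Theorem 4.** *Let $\lambda\ge0$ and let Assumption 3 hold.*

1. *If Assumption 2 holds, then* $\ \lim_{\tau_a\to0}R^*(\tau_a,\lambda)=\sup_{\tau_a>0}R^*(\tau_a,\lambda)=H_\lambda$.
2. *If Assumption 2 fails, then* $\ \liminf_{\tau_a\to0}\tau_aR^*(\tau_a,\lambda)>0$.

*Both statements remain true if only periodic coder–controllers are allowed.*

Consequently, $H_\lambda$ is the best bound that is uniform in $\tau_a$ and depends only on $\lambda$ and the matrices $A_i$. To see this, take any system satisfying Assumption 2. That assumption is an open condition on $B_1$, so we can add modes $(A_1,B)$ that satisfy it, with $B$ running through a basis of $\mathbb R^{d\times c}$. After adding all sign-reversed modes, Assumptions 2 and 3 hold and $H_\lambda$ is unchanged.

*Example 1.* Take the scalar modes $(A_i,B_i)=(1,1),(1,-1),(-1,0)$. The feedback $u=-2B_\sigma x$ gives $\dot x=-x$. Thus [1, Eqs. (5), (7)], with their $n\tau_s$ and $\alpha$ held fixed, give $R^*(\tau_a,0)=O(1/\tau_a)$. Assumption 3 holds through (E2) and Assumption 2 fails, so $R^*(\tau_a,0)=\Theta(1/\tau_a)$. If the stable third mode is removed, then $R^*(\tau_a,0)=1/\ln2$ for all $\tau_a$.

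### C. Comparison with other works

The closest result is [1, Theorem 1]. Under Assumption 2, Theorem 1 replaces its rate by one that does not depend on $\tau_a$. It also allows any sampling period below $\tau_a$, or alternatively dispenses with mode measurements and with knowledge of $\tau_a$. Some systems covered by [1] violate Assumption 2, and Example 1 shows that Theorem 1 cannot be extended to all of them.

The schemes of [10], [15], [16] give sufficient conditions and require a minimum dwell time. The formula of [2] assumes that the controller knows the mode. The later papers [12] and [17] treat state estimation, and disturbances in nonswitched plants, respectively. We know of no earlier dwell-time-independent rate, or matching converse, for the present problem.

Several ingredients are borrowed. We use a zooming quantizer [3] whose range is corrected after unobserved switches, as in [10], [1]. That controllable modes allow stabilization at any finite switching frequency was shown, without quantization, in [4]. Trying controllers in a fixed order until one succeeds comes from adaptive control [7]. A factor analogous to $1-\tau_s/\tau_a$ appears in sufficient bit rates under denial-of-service attacks [6]. Finally, [1, Proposition 2] cancels an input by fast sign changes. We do so with boundedly many switches, using the Hobby–Rice theorem [9].

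## IV. Description of the coder–controller

The scheme alternates short bursts of control with long pauses. A burst consists of rounds that try to steer part of the state to zero. A switch can spoil a round, but the loss is negligible compared with the gain from a successful round. Each direction is contracted just enough to offset its worst-case growth during the next pause.

If $H_\lambda=0$, then $u=0$ proves Theorem 1, by (2). So we assume $\Lambda\ne\emptyset$.

### A. Parameters definition

Let $l\in\Lambda$. Then $V_{l-1}\supseteq\{\chi\le-\lambda\}$, so Assumption 2 gives $P_l\mathcal C_i=V_{l-1}^\perp$. Hence (3) is controllable in each mode $i$. For $h>0$, choose a linear map $z\mapsto u_{h,i,l}[z]$ whose value is an input that steers (3), in mode $i$, from $z$ to $0$ in time $h$. Put
$$G(h)=e^{ah}\Big(1+\bar B\max_{i,\ l\in\Lambda,\ \|z\|\le1}\|u_{h,i,l}[z]\|_{L^1}\Big).$$

Time is divided into cycles $[t_n,t_{n+1})$, $n\ge1$, with $t_1=0$. In cycle $n$ the sampling period is $h_n$, and we write $G_n=G(h_n)$. For the three parts of Theorem 1 we choose, respectively:

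1. $h_n=\tau_s$ and $\eta=\tau_s/\tau_a$;
2. $h_n=\tau_s$ and $\eta=N\tau_s/\tau_a$;
3. $\eta=0$, and $h_n\to0$ slowly enough that $\ln G_n=o(n)$.

A *round* is one sampling interval. With $\kappa_0=0$, cycle $n$ begins with a *burst* containing
$$k_{n,l}=\left\lceil\frac{n(\kappa_l-\kappa_{l-1})}{1-\eta}\right\rceil$$
rounds of *type* $l$ for each $l\in\Lambda$, in increasing order of $l$. Their total number is $k_n=O(n)$. The burst is followed by a *pause* of length $L_n=h_n\lceil n^2/h_n\rceil$. Thus $t_n=n^3/3+O(n^2)$.

Let $D_l=d_l+\dots+d_p$. In the unit ball of $V_{l-1}^\perp$, choose a maximal $e^{-n}$-separated set containing $0$. By volume comparison it has at most $(3e^n)^{D_l}$ points. Let $Q_{n,l}$ map each vector to a nearest point of this set. Its error on the unit ball is at most $e^{-n}$, and $Q_{n,l}(z)=0$ when $\|z\|<e^{-n}/2$.

### B. Coder implementation

The coder starts cycle $n$ with a radius $r=\rho_n$, where $\rho_1=\max_{\xi\in K}\|\xi\|$. In a round of type $l$ starting at time $s$, it acts as follows.

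- At time $s$, it sends $Q_{n,l}(P_lx(s)/r)$. In part 1 of the theorem it also sends $\sigma(s)$.
- At time $s+h_n$, it declares a *success* if $\|P_lx(s+h_n)\|\le G_ne^{-n}r$, and a *failure* otherwise. This bit is included in the symbol sent at that time.
- Before the next round, it replaces $r$ by $G_ne^{-n}r$ after a success, and by $G_nr$ after a failure.

Nothing else is sent during the pause. Let $m_{n,q}$ be the number of successful rounds of type at most $q$ in burst $n$. The next cycle starts with $\rho_{n+1}=F_n(L_n)$, where
$$F_n(t)=\rho_nG_n^{k_n}\sum_{q=1}^pS_q(t)\,e^{-nm_{n,q}}.\tag{4}$$

### C. Controller implementation

The controller recovers $r$ and $\rho_n$ from the success bits. In a round of type $l$, it forms $\hat z=rQ_{n,l}(P_lx(s)/r)$ and applies $u_{h_n,i,l}[\hat z]$. During pauses it applies $u=0$.

In part 1, the index $i$ is the transmitted mode. In parts 2 and 3 it is a guess. The guess starts at $1$ in each burst, is kept after a success, and moves cyclically to the next mode after a failure.

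### D. Proof of the correctness of the coder–controller

*Step 1 (the radii are valid).* By (3), at every time $t$ of a round starting at $s$, and for every $q$,
$$\|P_qx(t)\|\le G_n\max\{\|P_qx(s)\|,\|\hat z\|\}.\tag{5}$$
Suppose that $\|x(t_n)\|\le\rho_n$. After $j$ rounds, let $m_q$ count the successes of type at most $q$ so far. The update rule gives $r=\rho_nG_n^je^{-nm_p}$. We claim that
$$\|P_qx\|\le\rho_nG_n^je^{-nm_q}\qquad(q=1,\dots,p).\tag{6}$$

This is true for $j=0$. Suppose that it holds after $j$ rounds and that the next round has type $l$. No earlier round has a larger type, so $m_q=m_p$ for $q\ge l$. In particular $\|P_lx\|\le r$, so the quantizer is used within its range.

We have $\|\hat z\|\le r$, and $r$ is at most each right-hand side in (6). By (5), all these bounds remain valid during the round after multiplication by $G_n$. After a success, we also have $\|P_qx\|\le\|P_lx\|\le G_ne^{-n}r$ for $q\ge l$. This proves (6) for $j+1$.

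Hence $\|x\|\le\rho_nG_n^{k_n}$ during the burst. Decompose the state at the end of the burst along the spaces $Z_q\subseteq V_q$. By (6), $\|x\|\le F_n(t)$ at time $t$ into the pause. In particular $\|x(t_{n+1})\|\le\rho_{n+1}$, so the bounds hold in every cycle.

*Step 2 (few rounds fail).* Fix $\tau_a$ and $N_0$. All estimates below are uniform over $x(0)\in K$ and $\sigma\in\mathcal S(\tau_a,N_0)$.

Suppose that $\sigma$ equals the controller's index $i$ throughout a round. By linearity, the round ends with
$$\|P_lx\|\le e^{ah_n}\|P_lx(s)-\hat z\|\le G_ne^{-n}r,$$
so it succeeds.

The first $j$ rounds of a burst contain at most $\nu=N_0+jh_n/\tau_a$ switches. In part 1 they therefore contain at most $\nu$ failures. In parts 2 and 3, at most $\nu$ of these rounds have a switch in their interior. The others form at most $\nu+1$ runs of consecutive rounds with a common constant mode. Each run has at most $N-1$ failures, because the guess stops changing once it is correct. So there are at most $N(\nu+1)$ failures.

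In all three cases, the first $j\le k_n$ rounds contain at most $\eta j+o(n)$ failures. The rounds of type at most $q$ come first in the burst, so
$$m_{n,q}\ge n\kappa_q-o(n).\tag{7}$$

*Step 3 (decay).* By (2), uniformly for $0\le t\le L_n$,
$$\ln S_q(t)\le\chi_qt+o(n^2)\le\kappa_qn^2-\lambda t+o(n^2).$$
Also $k_n\ln G_n=o(n^2)$. Together with (4) and (7), this gives $F_n(t)\le\rho_ne^{-\lambda t+o(n^2)}$.

A burst lasts $O(n)$, so $\ln\rho_{n+1}\le\ln\rho_n-\lambda(t_{n+1}-t_n)+o(n^2)$. Summing gives $\ln\rho_n\le-\lambda t_n+o(n^3)$. By Step 1,
$$\|x(t)\|\le e^{-\lambda t+o(t)}.\tag{8}$$

*Step 4 (the function $g$).* Fix $\lambda'<\lambda$. Let $\omega(s)$ be the supremum of $e^{\lambda't}\|x(t)\|$ over $t\ge0$, $\sigma\in\mathcal S(\tau_a,N_0)$, and $x(0)\in K$ with $\|x(0)\|\le s$. This function is nondecreasing and bounded. By (8), the contribution of times $t\ge T$ tends to $0$ as $T\to\infty$.

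On a fixed interval $[0,T]$, the radius $r$ has finitely many possible values, all positive. If $\|x(0)\|$ is small enough, induction on the rounds shows that every quantized value on $[0,T]$ is $0$. Then $u=0$ and $\|x(t)\|\le e^{aT}\|x(0)\|$ on that interval. Hence $\omega(s)\to0$ as $s\to0$, and $g(s)=s+\int_1^2\omega(sv)\,dv$ is a class-$\mathcal K$ majorant of $\omega$.

*Step 5 (data rate).* Summation by parts gives $\sum_lD_l(\kappa_l-\kappa_{l-1})=H_\lambda\ln2$. The number of bits in cycle $n$ is therefore at most
$$\sum_{l\in\Lambda}k_{n,l}\Big(\frac{nD_l}{\ln2}+O(1)\Big)=\frac{n^2H_\lambda}{1-\eta}+O(n).$$
Since $t_n=n^3/3+O(n^2)$, we get $R\le H_\lambda/(1-\eta)$. The construction never uses $N_0$, and in part 3 it does not use $\tau_a$ either. This proves Theorem 1. ∎

## V. Proof of the lower bounds

We now prove Theorem 4. Where few bits are sent, the switching signal cancels the input and makes the state grow. Where many bits are sent, either the input has little effect, or a few switches scatter the state over a ball.

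If $H_\lambda=0$, then Assumption 2 holds and $R^*=0$. So assume $\Lambda\neq\emptyset$. Fix $\varepsilon\in(0,1]$ and a coder–controller of finite rate $R$ that achieves decay rate $\lambda$ with ADT $\tau_a$. In this section, the constants $C_j$, $c_j$, $\nu_0$, $\Delta_0$, and those implied by $O(\cdot)$, depend only on the system, $\lambda$ and $\varepsilon$.

### A. Three ways of switching

Under (E1), put $A=A_{i_0}$, $J=\{j:A_j=A\}$, and
$$c_0=\min_{\|w\|=\|v\|=1}\ \max_{j\in J}\ w^\top B_jv .$$
By (E1), sign symmetry and compactness, $c_0>0$. Choose $\delta$, the reciprocal of a positive integer, such that $4(e^{a\delta}-1)\bar B\le c_0/4$. If only (E2) holds, take $\delta=1$, any mode $i_0$, and $A=A_{i_0}$.

Cut the time axis into *pieces* at the multiples of $\delta$ and at the times $T_k$ with $|\mathcal E_k|\ge2$. Given $x(0)$, the input on a piece $[s,s')$ is determined by $\sigma|_{[0,s]}$. We may therefore choose $\sigma$ on $(s,s')$ with knowledge of that input.

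The *load* of an interval $I$ is $b(I)=\sum_{T_k\in I}\ln|\mathcal E_k|$. Once $x(0)$ and the signal before $I$ are fixed, at most $e^{b(I)}$ inputs can occur on $I$. If $I$ has integer endpoints, it consists of at most $|I|/\delta+2b(I)$ pieces.

The following three lemmas are proved in the Appendix.

**Lemma 5** (cancellation). *Let $[s_0,s_1)$ consist of $q$ pieces, and let $\alpha$ be a signal with $\nu$ switches on it. Any signal given before $s_0$ has a continuation on this interval, with at most $\nu+(d+1)q$ switches, for which $x(s_1)=\Phi_\alpha(s_1,s_0)x(s_0)$.*

**Lemma 6** (growth). *There is $\Delta_0\ge1$ such that, for all $\Delta\ge\Delta_0$, $l$ and $\xi$, some signal $\alpha$ with $O(\Delta)$ switches satisfies*
$$\|P_l\Phi_\alpha(\Delta,0)\xi\|\ge e^{(\chi_l-\varepsilon)\Delta}\|P_l\xi\|.$$

**Lemma 7** (scattering). *There are $\nu_0$ and $c_1>0$ with the following properties.*

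*(a) Under (E2), for every $\xi$, the points $\Phi_\alpha(1,0)\xi$, where $\alpha$ has at most $\nu_0$ switches, cover a ball of radius $c_1\|\xi\|$.*

*(b) Under (E1), let $[s,s')$ be a piece, and let $\sigma$ be given on $[0,s]$ with $\sigma(s)=i_0$. Put $y=\int_s^{s'}e^{A(s'-t)}B_{i_0}u(t)\,dt$. The states $x(s')$ produced by continuations with at most $\nu_0$ switches cover a ball of radius $c_1\|y\|$.*

### B. Cells and blocks

Let $\beta\ge1$, and choose an integer $\Delta\ge\max\{3,\Delta_0\}$ with $\ln(\beta\Delta)\le\Delta$. A *cell* is an interval $[j\Delta,(j+1)\Delta)$. It is *light* if its load is at most $\beta\Delta$, and *heavy* otherwise.

On each cell, our signals will use constant modes, except for at most one of these operations:

- Lemma 5, applied within a light cell to a signal from Lemma 6 or Lemma 7(a);
- Lemma 7(b), applied on one piece.

A light cell has $O(\beta\Delta)$ pieces. So these signals have at most $C_1\beta\Delta$ switches per cell, where $C_1$ is independent of $\beta$ and $\Delta$. We now assume $\tau_a\le1/C_1$ and take
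$$\beta=\frac1{C_1\tau_a}.$$
All signals constructed below then belong to the single class $\mathcal S(\tau_a,2\Delta/\tau_a)$.

If every cell is heavy, then $R\ln2\ge1/(C_1\tau_a)$, which suffices for both lower bounds when $\tau_a$ is small. Otherwise, let $t_*$ be the start of the first light cell, and use a constant mode before $t_*$. Only finitely many inputs can occur before $t_*$. The initial states that lead to $P_px(t_*)=0$ thus lie in finitely many proper affine subspaces. Fix $x(0)\in K$ outside them.

Take a horizon $t>t_*$ that is a multiple of $\Delta$. Signals will be constant after $t$. Within $[t_*,t)$, a *block* is a maximal run of heavy cells together with the light cell preceding it. The remaining cells are light, and we call them *calm*. A block of length $T$ and load $b$ satisfies
$$T\le2b/\beta,\qquad 1\le\ln b\le b/\beta.\tag{9}$$
The last inequality holds because $b>\beta\Delta\ge3$ and $(\ln b)/b$ decreases for $b\ge3$.

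**Lemma 8.** *There is $C_2>0$ with the following property. Let $[s_0,s_1)$ be a block of length $T$ and load $b$, and put $\Gamma=e^{C_2b/\beta}$. For any signal before $s_0$ and any $0<\rho\le\|x(s_0)\|/\Gamma$, at least one of these statements holds:*

*(I) The constant mode $i_0$ gives $\|x(s_1)-e^{AT}x(s_0)\|\le\Gamma\rho$.*

*(II) For some $s'\in(s_0,s_1]$, the states $x(s')$ produced by continuations of the kinds listed above cover a ball of radius $\rho$.*

*Proof.* Under (E2), apply Lemmas 7(a) and 5 on $[s_0,s_0+1)$, which lies in a light cell. This gives (II) once $C_2$ is large enough that $c_1\Gamma\ge1$.

Under (E1), follow the constant mode $i_0$ through the block. If $c_1\|y\|\ge\rho$ on some piece, then Lemma 7(b) gives (II). Otherwise, each of the $O(b)$ pieces contributes at most $e^{aT}\rho/c_1$ to the difference in (I). By (9), the sum is at most $\Gamma\rho$ if $C_2$ is large enough. ∎

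### C. Proof of Theorem 4, part 1

For $W\in\mathbb R^\Lambda$, call a vector $\xi$ *$W$-large* if $\|P_l\xi\|\ge e^{-W_l}$ for some $l\in\Lambda$. Put $\Psi(W)=\sum_{l\in\Lambda}d_lW_l$.

*Claim.* Consider a calm cell or a block, of length $T$ and load $b$. For every $W'$ there is $W$ such that any $W$-large state at its start can be made $W'$-large at its end, whatever the past, and
$$\Psi(W)\ge\Psi(W')+T\sum_{l\in\Lambda}d_l(\chi_l-\varepsilon)-\Big(1+\frac{C_3}\beta\Big)b.\tag{10}$$

For a calm cell, take $W_l=W'_l+(\chi_l-\varepsilon)\Delta$ and use Lemmas 6 and 5.

For a block $[s_0,s_1)$, define $\theta\in\mathbb R$, and then $W$, by
$$\sum_{l\in\Lambda}d_l(W'_l-\theta)^+=b+d^2,\qquad W_l=\min\{W'_l,\theta\}-\ln(2\Gamma)-2aT .$$
By (9), $\Psi(W)=\Psi(W')-b-O(b/\beta)$. Since $T=O(b/\beta)$, this gives (10).

Suppose that $x(s_0)$ is $W$-large. Then, for some $l\in\Lambda$,
$$\|P_lx(s_0)\|\ge2\Gamma e^{2aT}\max\{e^{-W'_l},e^{-\theta}\}.$$
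So Lemma 8 applies with $\rho=e^{aT-\theta}$. In case (I),
$$\|P_lx(s_1)\|\ge e^{-aT}\|P_lx(s_0)\|-\Gamma\rho\ge e^{-W'_l},$$
as required.

In case (II), use mode $i_0$ on $[s',s_1)$. Then $x(s_1)$ equals $e^{A(s_1-s')}x(s')$ plus one of at most $e^b$ vectors. The points $e^{A(s_1-s')}x(s')$ cover a ball of radius $e^{-\theta}$. If no final state were $W'$-large, this ball would be covered by at most $e^b$ translates of the set $Y$ of vectors that are not $W'$-large.

Project orthogonally onto the sum of those $Z_l$, $l\in\Lambda$, for which $W'_l>\theta$. The image of the ball contains a product of balls of radius $e^{-\theta}/\sqrt d$, one in each of these spaces. The image of $Y$ lies in the product of balls of radii $e^{-W'_l}$. The ratio of the two volumes is at least $d^{-d/2}e^{b+d^2}>e^b$, so no such cover exists. This proves the claim.

At the horizon $t$, take $W'_l=(\lambda-\varepsilon)t$ for all $l\in\Lambda$. Apply the claim backwards to obtain weights $W^*$ at $t_*$. If $x(t_*)$ is $W^*$-large, then some signal in $\mathcal S(\tau_a,2\Delta/\tau_a)$ gives $\|x(t)\|\ge e^{-(\lambda-\varepsilon)t}$. For large $t$, this contradicts the decay property with $\lambda'=\lambda-\varepsilon/2$.

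Hence $W^*_l<-\ln\|P_px(t_*)\|$ for all $l\in\Lambda$ and all large $t$, so $\Psi(W^*)$ stays bounded above. Sum (10) over the calm cells and blocks, divide by $t$, and let $t\to\infty$. We obtain
$$(1+C_1C_3\tau_a)\,R\ln2\ \ge\ H_\lambda\ln2-2d\varepsilon .$$
Letting $\tau_a\to0$ and then $\varepsilon\to0$ gives $\liminf_{\tau_a\to0}R^*(\tau_a,\lambda)\ge H_\lambda$. Theorem 1 gives $R^*(\tau_a,\lambda)\le H_\lambda$ for every $\tau_a$, even among periodic coder–controllers. ∎

### D. Proof of Theorem 4, part 2

Let $l=\min\Lambda$, so that $V_{l-1}=\{\chi\le-\lambda\}$, and take $\varepsilon=\min\{1,\kappa_l/2\}$. Since Assumption 2 fails, there is a mode $i_1$ for which the orthogonal projection $\Pi$ onto $(\mathcal C_{i_1}+V_{l-1})^\perp$ is nonzero. We have $\|P_l\xi\|\ge\|\Pi\xi\|$. In mode $i_1$, the vector $\Pi x$ satisfies $\frac{d}{dt}\Pi x=\Pi A_{i_1}\Pi x$, whatever the input.

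On a calm cell, Lemmas 6 and 5 multiply $\|P_lx\|$ by at least $e^{(\chi_l-\varepsilon)\Delta}$. On a block, apply Lemma 8 with $\rho=e^{-aT}\|P_lx(s_0)\|/(2\Gamma)$.

- In case (I), $\|P_lx(s_1)\|\ge\frac12e^{-aT}\|P_lx(s_0)\|$.
- In case (II), choose a point of the ball with $\|\Pi x(s')\|\ge\rho$, and use mode $i_1$ on $[s',s_1)$. Then $\|P_lx(s_1)\|\ge e^{-aT}\rho$.

In both cases, (9) shows that $\ln\|P_lx\|$ decreases by at most $O(b/\beta)$ over the block. The length of the block is also $O(b/\beta)$. Summing over $[t_*,t)$ gives
$$\ln\|x(t)\|\ge\ln\|P_lx(t_*)\|+(\chi_l-\varepsilon)(t-t_*)-\frac{C_4}\beta\,b([0,t)).$$
Divide by $t$ and let $t\to\infty$. The decay property yields $C_1C_4\,\tau_aR\ln2\ge\kappa_l-\varepsilon\ge\kappa_l/2$. ∎

## VI. Numerical example

The system simulated in [1, Section V] has
$$A_1=\begin{bmatrix}0.1&-1\\1.5&0.1\end{bmatrix},\quad A_2=\begin{bmatrix}-0.5&2\\-1.5&0\end{bmatrix},\quad B_1=\begin{bmatrix}1\\1\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix}.$$
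Both modes are controllable. In the coordinates $(1.1x_1,x_2)$, the symmetric parts of both $A_i$ have largest eigenvalue below $0.24$. Thus $\chi_p\le0.24$.

Take $\lambda=0.15$, the decay rate given in [1] for the unquantized feedback. Then $H_\lambda\le0.78/\ln2$. The eigenvalues of $A_1$ have real part $0.1$, so Corollary 2 gives the lower bound $0.5/\ln2$. The resulting rates, in bits per second, are as follows.

| $\tau_a$ | $\tau_s$ | Rate in [1] | Theorem 1 | Lower bound |
|---|---|---|---|---|
| 1 | 0.008 | 145 | at most 1.14 | 0.72 |
| 0.25 | 0.002 | 523 | at most 1.14 | 0.72 |

The last two columns are proved bounds on long-run averages. They say nothing about transient performance.

## VII. Conclusions

For systems with controllable modes, the average data rate needed for stabilization is at most $H_\lambda$, however small the ADT. For sign-symmetric systems satisfying (E1) or (E2), this constant is the exact fast-switching limit when Assumption 2 holds. When it fails, such systems need a rate of order at least $1/\tau_a$.

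Our scheme saves bits through long pauses and growing alphabets. It has unbounded peak rate, may have large transients, and is designed for a plant without disturbances. Two questions remain open: the exact value of $R^*(\tau_a,\lambda)$ at a fixed $\tau_a$ for general systems, and the characterization of bounded rate without Assumption 3.

## Appendix

### A. Proof of Lemma 5

The Hobby–Rice theorem [9] states the following. For every integrable $f:[s,s']\to\mathbb R^d$, there is a step function $\psi$ with values $\pm1$ and at most $d$ jumps such that $\int\psi f=0$. We may take $\psi$ right-continuous and, replacing it by $-\psi$ if necessary, with $\psi(s)=1$.

On each piece $[s,s')$, first set $\sigma(s)=\alpha(s)$. This determines $u$ on the piece. Apply the theorem to $f(t)=\Phi_\alpha(s',t)B_{\alpha(t)}u(t)$. Use mode $\alpha(t)$ where $\psi(t)=1$, and its sign-reversed mode elsewhere.

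The transition matrix is then that of $\alpha$, and the input contributes $\int\psi f=0$ to $x(s')$. Besides the switches of $\alpha$, there are at most $d$ switches inside each piece and one at its start. ∎

### B. Proof of Lemma 6

Let $\chi'=\chi_l-\varepsilon/2$, and let $z\in V_{l-1}^\perp$ be a unit vector. We claim that there are $t_z\ge1$ and a signal $\alpha_z$ such that
$$\|P_l\Phi_{\alpha_z}(t_z,0)z\|>e^{\chi't_z}.\tag{11}$$

Otherwise, $x(t)=\Phi_\sigma(t,0)z$ satisfies $\|P_lx(t)\|\le Ce^{\chi't}$ for some $C$, all $t\ge0$ and all $\sigma$. The remainder $y=x-P_lx$ is zero if $l=1$. If $l>1$, it lies in $V_{l-1}$ and solves
$$\dot y=A_\sigma y+(I-P_l)A_\sigma P_lx,\qquad y(0)=0.$$
Hence $\|y(t)\|\le aC\int_0^tS_{l-1}(t-s)e^{\chi's}ds$. By (2), in either case $\chi(z)<\chi_l$. This contradicts $z\notin V_{l-1}$, and proves (11).

Inequality (11) persists near $z$. By compactness, finitely many pairs $(t_z,\alpha_z)$ serve all unit vectors of $V_{l-1}^\perp$. If $P_l\xi\neq0$, concatenate such segments, choosing each according to the current direction of $P_lx$, and stop at time $\Delta$. This uses $O(\Delta)$ switches. The last, incomplete segment costs at most a constant factor, which is absorbed by $e^{-\varepsilon\Delta/2}$ for large $\Delta$. The case $P_l\xi=0$ is trivial. ∎

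### C. Proof of Lemma 7

(a) Let $\|\xi\|=1$. For each finite sequence of modes, consider the smooth map that sends their durations, positive and with sum $1$, to $\Phi_\alpha(1,0)\xi$. The set in (E2) is the union of the images of these countably many maps. By Sard's theorem, one of them has a surjective derivative at some point.

Restrict that map to a $d$-dimensional affine slice on which the derivative is invertible. By the inverse function theorem with $\xi$ as a parameter, its image contains a ball of a fixed radius for all nearby $\xi$. Compactness of the unit sphere and scaling finish the proof.

(b) Let $U=\max_{s\le t\le s'}\|\int_s^tu\|$ and $f_j(t)=e^{A(s'-t)}B_ju(t)$ for $j\in J$. For $[t',t'']\subseteq[s,s']$, integration by parts gives
$$\Big\|\int_{t'}^{t''}f_j-B_j\int_{t'}^{t''}u\Big\|\le4(e^{a\delta}-1)\bar BU\le\frac{c_0U}4 .\tag{12}$$
In particular $\|y\|\le(\bar B+c_0/4)U$. It thus suffices to cover a ball of radius $c_0U/4$, and we may assume $U>0$.

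Choose $t''$ attaining the maximum $U$, and $t'\in(s,t'')$ with $\|\int_s^{t'}u\|\le U/2$. Then $\|\int_{t'}^{t''}u\|\ge U/2$. Put $y_j=\int_{t'}^{t''}f_j$. By (12) and the definition of $c_0$, we have $\max_{j\in J}w^\top y_j\ge c_0U/4$ for every unit vector $w$. So the convex hull of the $y_j$ contains the ball of radius $c_0U/4$ centered at $0$.

We use the theorem of Stromquist and Woodall [13]: given $m$ nonatomic probability measures on an interval and $\theta\in[0,1]$, some union of at most $m$ intervals has measure $\theta$ for each of them. Apply it to the normalized nonzero positive and negative parts of the components of an integrable $\mathbb R^m$-valued function $f$. We obtain a union $E$ of at most $2m$ intervals with $\int_Ef=\theta\int f$.

Now let $(\pi_j)_{j\in J}$ be convex weights. Apply this fact repeatedly to $(f_j)_{j\in J}$, each time multiplied by the indicator of the part of $[t',t'')$ not yet assigned. This partitions $[t',t'')$ into sets $I_j$ with $\int_{I_j}f_j=\pi_jy_j$, using at most $4dN^2$ cut points.

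Use mode $j$ on $I_j$, and mode $i_0$ on the rest of the piece. The input on the piece is unchanged, and the drift matrix is always $A$. So $x(s')$ equals a fixed vector plus $\sum_j\pi_jy_j$. As the weights vary, these states cover the required ball. ∎
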